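# A Short Proof That Random Projections Preserve Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen and Zouzias proved that any $n$ points in Euclidean space can be mapped into $O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$ dimensions so that every subset of size $s\le k$ keeps its volume up to a factor $(1\pm\varepsilon)^{s-1}$. We give a self-contained proof of about one page. It builds a simplex one vertex at a time and bounds one positive and one negative moment of each new height. The only analytic step is an integration by parts. No determinants, stochastic comparison theorems or Chi-square tail bounds are needed.

## 1 Introduction

The Johnson–Lindenstrauss lemma [8] says that $O(\varepsilon^{-2}\log n)$ dimensions are enough to represent the distances among $n$ Euclidean points with relative error $\varepsilon$. A distance is the volume of a simplex with two vertices, so it is natural to ask the same for simplices with up to $k$ vertices. Magen [9] achieved this with $O(k\varepsilon^{-2}\log n)$ dimensions. Magen and Zouzias [10] then showed that the cost of $k$ is only additive. We reprove their theorem in the following explicit form.

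**Theorem 1 (Main theorem).** *Let $0<\varepsilon<1$, and let $n,k\ge2$ and $d$ be integers with*

$$d\ \ge\ \frac{k}{\varepsilon}+\frac{6\log_2 n}{\varepsilon^2}.$$

*Let $P$ be a set of $n$ points in $\mathbb R^N$, and put $f(x)=Gx/\sqrt d$, where $G$ is a $d\times N$ matrix of independent standard Gaussians. With probability at least $1-\frac{2}{2n-1}$, every $S\subseteq P$ of size $2\le s\le k$ satisfies*

$$(1-\varepsilon)^{s-1}\operatorname{vol}(S)\ \le\ \operatorname{vol}(f(S))\ \le\ (1+\varepsilon)^{s-1}\operatorname{vol}(S).\tag{1}$$

*In particular, such a mapping exists and can be constructed in randomized polynomial time.*

There are about $n^s$ sets of size $s$, so the difficulty is to obtain a failure probability whose exponent grows linearly with $s$. The proof in [10] does this in four stages. It reduces a general simplex to one spanned by standard basis vectors. It writes the resulting Gram determinant as a product of independent Chi-square variables. It quotes a theorem of Gordon [5] to place their geometric mean stochastically between two scaled Chi-square variables. Finally, it reconciles the three different means and applies Chi-square tail bounds. Zouzias's treatment of low target dimensions [14] also rests on Gordon's theorem.

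Our proof keeps one idea from these stages, the classical one behind the second: volume is proportional to base times height (Bartlett [2], Prékopa [12]; see Lemma 1 and the end of Section 4 in [10]). Applied to the given simplex and its image together, it yields the following.

**Claim.** Adding a vertex to $S$ multiplies $\operatorname{vol}(f(S))/\operatorname{vol}(S)$ by a factor that is conditionally distributed as $\|g\|/\sqrt d$, where $g$ is a standard Gaussian vector of dimension between $d-k$ and $d$.

Moments therefore multiply as vertices are added, which supplies the factor $s$ in the exponent. We use just two moments, of orders $2t$ and $-2t$, for one *integer* $t$ that serves all sets. These moments of $\|g\|/\sqrt d$ are a product of $t$ numbers in $[1-\varepsilon,1+\varepsilon]$ and the reciprocal of such a product. Markov's inequality then compares the volume ratio directly with the thresholds in (1), so we never need to find its mean or its distribution.

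Moment methods for random volumes are well established. The moments of Gaussian simplices are known exactly (see [6, Section 2.2]), and Paouris, Pivovarov and Valettas [11] use moments of both signs for projections of convex bodies. The closest argument we know is that of Shi, Zhang, Li and Wang [13], who also obtain volume concentration from Markov's inequality. They reduce to a Gaussian Gram determinant, quote Bartlett's decomposition, centre the log-determinant at a sum of digamma values, and estimate its moment generating function. That function is a real power moment, so the underlying principle is the same as ours. Our contribution is the shorter route. Induction on the given simplex replaces the reduction and the decomposition, and the integer exponent removes the centring and the special-function estimates.

## 2 Notation and Preliminaries

The volume of a list of $s$ points is the $(s-1)$-dimensional volume of its convex hull. It is $1$ for a single point and $0$ for an affinely dependent list. We regard $f(S)$ as a list of $|S|$ points. If $T$ has $r$ points and affine hull $\operatorname{aff}T$, then appending a point $p$ gives

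$$\operatorname{vol}(T,p)=\frac1r\operatorname{vol}(T)\cdot\operatorname{dist}(p,\operatorname{aff}T).\tag{2}$$

For affinely independent $S$ we write $\rho(S)=\operatorname{vol}(f(S))/\operatorname{vol}(S)$.

A standard Gaussian vector has independent $\mathcal N(0,1)$ coordinates in every orthonormal basis. We use this in two ways.

- **(a)** Its distance from a fixed subspace of codimension $m$ is distributed as the length of a standard Gaussian vector in $\mathbb R^m$.
- **(b)** If a unit vector $u$ is orthogonal to a subspace $L\subseteq\mathbb R^N$, then $Gu$ is a standard Gaussian vector in $\mathbb R^d$, independent of the restriction of $G$ to $L$. To see this, write the rows of $G$ in an orthonormal basis that contains $u$ and a basis of $L$.

## 3 A Single Vector Preserves Its Length

We begin with one Gaussian vector. The next lemma is the only computation in the proof.

**Lemma 1.** *Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $t$ be a positive integer with $2t<m$. Then*

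$$E\,\|g\|^{2t}\le(m+2t)^t\qquad\text{and}\qquad E\,\|g\|^{-2t}\le(m-2t)^{-t}.$$

*Proof.* For $a>0$ let $I(a)=\int_0^\infty x^{a-1}e^{-x^2/2}\,dx$. In polar coordinates, $E\,\|g\|^{\pm2t}=I(m\pm2t)/I(m)$. Integration by parts gives $I(a+2)=aI(a)$, and so

$$E\,\|g\|^{2t}=m(m+2)\cdots(m+2t-2),\qquad E\,\|g\|^{-2t}=\frac1{(m-2)(m-4)\cdots(m-2t)}.$$

Each product has $t$ factors, all lying between $m-2t$ and $m+2t$. □

## 4 Extension to General Simplices

We now add vertices one at a time. The original height of each new vertex cancels from the ratio $\rho$, which is why the shape of the simplex plays no role.

**Lemma 2.** *Let $0<\varepsilon<1$ and $k\ge2$, and let $t$ be a positive integer with $2t+k-2\le\varepsilon d$. If $S$ consists of $r+1\le k$ affinely independent points, then $\rho(S)>0$ almost surely, and*

$$E\,\rho(S)^{2t}\le(1+\varepsilon)^{rt},\qquad E\,\rho(S)^{-2t}\le(1-\varepsilon)^{-rt}.$$

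*Proof.* We use induction on $r$. For $r=0$ we have $\rho(S)=1$.

For $r\ge1$, choose $p\in S$ and let $T=S\setminus\{p\}$. Let $p'$ be the point of $\operatorname{aff}T$ nearest to $p$. Then $\operatorname{aff}T=p'+L$ for a subspace $L$ of dimension $r-1\le k-2$, and $p=p'+hu$ for some $h>0$ and some unit vector $u\perp L$. By linearity, the distance from $f(p)$ to $\operatorname{aff}f(T)=f(p')+f(L)$ is $h\cdot\operatorname{dist}(f(u),f(L))$. Applying (2) to $f(S)$ and to $S$ and dividing, we get

$$\rho(S)=\rho(T)\cdot H,\qquad\text{where } H=\operatorname{dist}(f(u),f(L)).$$

Condition on the restriction of $G$ to $L$. This fixes $f(T)$ up to translation, and hence fixes $\rho(T)$. It also fixes $f(L)$, whose codimension $m$ satisfies $d-k+2\le m\le d$. The assumption on $t$ gives

$$0<(1-\varepsilon)d\le m-2t<m+2t\le(1+\varepsilon)d.$$

By (b) and (a), $H$ is conditionally distributed as $\|g\|/\sqrt d$, with $g$ standard Gaussian in $\mathbb R^m$. Thus $H>0$ almost surely, and by Lemma 1 the conditional expectations of $H^{2t}$ and $H^{-2t}$ are at most $(1+\varepsilon)^t$ and $(1-\varepsilon)^{-t}$ respectively. Therefore

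$$E\,\rho(S)^{2t}\le(1+\varepsilon)^t\,E\,\rho(T)^{2t},\qquad E\,\rho(S)^{-2t}\le(1-\varepsilon)^{-t}\,E\,\rho(T)^{-2t},$$

and the induction hypothesis for $T$ finishes the proof. □

## 5 Proof of the Main Theorem

*Proof (of Theorem 1).* Take $t=\lceil3\varepsilon^{-1}\log_2n\rceil$. The bound on $d$ gives $2t+k-2\le\varepsilon d$, so Lemma 2 applies. Since $1+\varepsilon\ge2^\varepsilon$ on $[0,1]$, we also have

$$(1-\varepsilon)^t\le(1+\varepsilon)^{-t}\le n^{-3}.$$

Let $S\subseteq P$ have $r+1$ points, where $1\le r\le k-1$. If $S$ is affinely dependent then so is $f(S)$, and (1) holds because both volumes vanish. Otherwise, Markov's inequality for $\rho(S)^{2t}$ and $\rho(S)^{-2t}$ gives

$$\Pr\big[\rho(S)>(1+\varepsilon)^r\big]\le\frac{(1+\varepsilon)^{rt}}{(1+\varepsilon)^{2rt}}\le n^{-3r},\qquad
\Pr\big[\rho(S)<(1-\varepsilon)^r\big]\le\frac{(1-\varepsilon)^{-rt}}{(1-\varepsilon)^{-2rt}}\le n^{-3r}.$$

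There are $\binom n{r+1}\le n^{r+1}/(r+1)!\le(n^2/2)^r$ sets of this size. Hence (1) fails for some set with probability at most

$$\sum_{r\ge1}\Big(\frac{n^2}2\Big)^r\cdot2n^{-3r}=\frac2{2n-1}<1.$$

Computing $f$ on $P$ takes $dN$ Gaussian samples and $O(ndN)$ arithmetic operations. □

**Remark:** The two terms in the dimension bound are visible in the condition $2t+k-2\le\varepsilon d$. The earlier vertices use up at most $k-2$ dimensions, which costs $k/\varepsilon$. The union bound needs moments of order about $\varepsilon^{-1}\log n$, which costs $\varepsilon^{-2}\log n$.

## 6 Discussion

The standard proofs of the Johnson–Lindenstrauss lemma [3,7] consist of a Gaussian integral, Markov's inequality and a union bound. With power moments in place of exponential ones, the volume theorem needs only one more step, the induction of Lemma 2.

One might hope to drop the negative moment too, and rely only on the usual tail bound $\Pr[\,|\|f(u)\|-1|>\varepsilon\,]\le2e^{-c\varepsilon^2d}$ for unit vectors $u$. This bound is not enough. Random sign matrices satisfy it [1], but they fail Theorem 1, as a pigeonhole count familiar from coin-weighing problems [4] shows.

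Let $P=\{e_1,\dots,e_n\}$, let $2\le k\le n$ and $\ell=\lfloor k/2\rfloor$, and let $M$ be any $d\times n$ matrix with entries $\pm1$. A sum of $\ell$ columns of $M$ takes at most $(\ell+1)^d$ values. If $\binom n\ell>(\ell+1)^d$, two different $\ell$-element sets of columns have the same sum. This is an affine dependence among the images of at most $k$ points of $P$, so a simplex of positive volume collapses. Preserving volumes with any scalar multiple of $M$ therefore requires

$$d\ge\frac{\ell\log(n/\ell)}{\log(\ell+1)}.$$

For fixed $\varepsilon$ and $k=\Theta(\log n)$ this is $\Omega(\log^2n/\log\log n)$, whereas Theorem 1 uses $O(\log n)$ dimensions. So the question in [10, Section 6] of whether sign matrices give the same guarantee has a negative answer. Some control of very small heights is necessary, and in our proof the second inequality of Lemma 1 provides it.
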